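\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\Cc}{\mathcal C}
\newcommand{\Tab}{\mathcal L}
\newcommand{\Num}{\mathcal N}
\newcommand{\E}{\mathbb E}
\newcommand{\VC}{\mathsf{VC}}
\newcommand{\Ot}{\widetilde O}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Sym}{Sym}

\title{Quantum Boosting with Arbitrarily Small Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much better than a coin flip must a quantum learner be if we want to boost it efficiently? Consider a distribution-free learner that uses $q$ quantum examples, runs in time $Q$, and with probability $2/3$ returns a Boolean hypothesis of accuracy at least $1/2+\gamma$. The boosting algorithm of Arunachalam and Maity has a running time proportional to $\gamma^{-11}$. The best later bound for reaching error $\eps$ is $\Ot(Q/(\gamma^4\sqrt\eps))$.

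We show that the dependence on $\gamma$ can be removed altogether. For every $\gamma\ge0$, \emph{including $\gamma=0$}, we reach error $\eps$ on $n$-bit inputs in time $\Ot(QK^2+nqK^3/\sqrt\eps)$, where $K=\min\{q,1/\gamma\}$. Whatever the bias, $\Ot(q^2)$ calls to the weak learner and $\Ot(q^3/\eps)$ classical examples suffice, and both numbers are optimal up to logarithmic factors. The proof also shows that weakly learning a class $\Cc$, with any bias, takes $\Omega(\VC(\Cc)^{1/3})$ quantum examples. The exponent $1/3$ is tight, whereas the classical exponent is $1/2$.
\end{abstract}

\section{Introduction}

Boosting turns a learning algorithm that barely works into one that works well. Arunachalam and Maity~\cite{AM20} proved a boosting theorem for quantum learners, motivated by devices whose noise leaves only a slight advantage over guessing. Their algorithm and its successors all pay a polynomial in the inverse of this advantage. An exponentially small advantage therefore gives an exponentially slow strong learner, even when the weak learner is fast. The first open question in~\cite{AM20} asks whether this dependence can be improved. We consider the strongest form of the question.

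\begin{quote}
Suppose that, under every distribution, an efficient quantum learner usually does \emph{at least as well} as random guessing, and that nothing more is promised. Can it be turned into an efficient strong learner?
\end{quote}

We prove that it can.

\subsection{Boosting}

Let $\Cc$ be a class of functions $c:\{0,1\}^n\to\{-1,1\}$. A quantum PAC learner~\cite{BJ99} receives copies of the state $\sum_x\sqrt{D(x)}\ket{x,c(x)}$, for an unknown $c\in\Cc$ and an unknown distribution $D$. It has \emph{bias} $\gamma$ if, with probability at least $2/3$, it outputs a function $h:\{0,1\}^n\to\{-1,1\}$ with $\Pr_{x\sim D}[h(x)=c(x)]\ge1/2+\gamma$. We write $q$ for its number of examples and $Q\ge q$ for its running time.

A boosting algorithm receives a classical training set. It runs the weak learner on a sequence of reweightings of that set and combines the results into a hypothesis of error $\eps$. AdaBoost~\cite{FS97} takes $\Ot(1/\gamma^2)$ rounds. Freund~\cite{Fre95} showed that $\Omega(1/\gamma^2)$ rounds are needed when $\gamma$ is all that is known about the weak learner. The weak learners in~\cite{AM20} have one further property: they see the distribution only through $q$ examples. We use this property to get below Freund's bound.

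\subsection{Our results}

\begin{theorem}[Informal]\label{thm:informal}
Let $\A$ be a quantum learner for $\Cc$ with bias $\gamma\ge0$ that uses $q$ examples and time $Q$. Put $K=\min\{q,1/\gamma\}$. Then $\Cc$ can be learned to error $\eps$ with $\Ot(K^2)$ calls to $\A$, in time
\[
\Ot\Big(QK^2+\frac{nqK^3}{\sqrt\eps}\Big).
\]
In particular, time $\Ot(nQ^4/\sqrt\eps)$ suffices for every $\gamma$.
\end{theorem}

The table compares this with earlier work. It bounds $q$ by $Q$ and omits logarithms and powers of $n$.\footnote{The parameter $d$ is stated as $\VC(\Cc)$ in~\cite{AM20}. Later papers take it to be the VC dimension of the class of weak hypotheses. The error guaranteed in~\cite{AM20} is $1/10+\eps$.}

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
Algorithm & Time\\ \hline
Arunachalam and Maity~\cite{AM20} & $\sqrt d\,Q^{3/2}/(\eps\gamma^{11})$\\
Izdebski and de Wolf~\cite{IW20} & $Q/(\eps^{2.5}\gamma^4)+\sqrt d/(\eps^{3.5}\gamma^5)$\\
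Abbas, Chen, Nguyen and de Wolf~\cite{ACNW25} & $Q/(\sqrt\eps\,\gamma^4)$\\
This paper & $Q\min\{Q,1/\gamma\}^3/\sqrt\eps$\\ \hline
\end{tabular}
\end{center}

For $\gamma>1/q$ we save a factor $1/\gamma$ over~\cite{ACNW25}. That part uses standard tools, and we include it so that the bound covers all parameters. Our main contribution is that the cost stops growing once $\gamma$ falls below $1/q$. In particular, the requirement $\gamma\ge1/\poly(n)$ in the definition of efficient weak quantum learning is redundant.

Theorem~\ref{thm:informal} uses a QRAM that can be written classically, while~\cite{ACNW25} needs only a read-only one. Removing $\gamma$ does not depend on this. With no QRAM at all, our algorithm runs in time $\Ot(Qq^2+nq^5/\eps)$.

For $K=q$ the algorithm needs a training set of size $\Ot(q^3/\eps)$. Our second theorem shows that neither this size nor the number of calls can be improved.

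\begin{theorem}[Informal]\label{thm:informal2}
Every weak quantum learner for $\Cc$, of any bias, uses $q=\Omega(\VC(\Cc)^{1/3})$ examples. The class of all functions on $V$ points has a weak quantum learner with $q=O(V^{1/3})$, and learning it to error $\eps$ takes $\Omega(q^3/\eps)$ examples. Every black-box boosting algorithm makes $\Omega(K^2)$ calls.
\end{theorem}

\paragraph{Noisy learners and the limits of the theorem.}
We treat $\A$ as an arbitrary measurement on its examples. It may therefore include any fixed device noise, and we need no estimate of the bias that survives the noise. Two features of the usual definition are essential. First, the success probability must exceed $1/2$, since a random constant function has accuracy at least $1/2$ half of the time. Success probability $1/2+\kappa$ is enough, at a cost of a factor $\poly(1/\kappa)$. Second, hypotheses must be Boolean functions, as they are in~\cite{AM20}. With randomized predictions, remembering a single example already gives positive bias for every class.

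\subsection{Proof sketch}

Write $\cor_D(h)=\E_{x\sim D}[h(x)c(x)]$, and suppose first that $\A$ takes classical examples. Draw a set $R$ of $N\gg q^2$ points from $D$, and run $\A$ on the uniform distribution over $R$. Its input looks like $q$ examples from $D$. The points of $R$ that it does not see are independent of its output $h$. Hence $\sum_{x\in R}h(x)c(x)$ equals $N\cor_D(h)$, plus a nearly symmetric fluctuation of size $\sqrt N$, plus $O(q)$. If $\cor_D(h)$ were always much smaller than $1/\sqrt N$, this sum would be nonnegative with probability at most about $1/2$. But $\A$ promises $2/3$. So $\A$ often achieves correlation $\Omega(1/q)$ under $D$. This is a version of the argument by which Goldman, Kearns and Schapire~\cite{GKS95} proved $\VC(\Cc)=O(q^2)$.

\subsubsection{Why does the classical argument fail for quantum examples?}

\begin{enumerate}
\item \textbf{There are no unseen points.} Each quantum example involves all of $R$. A measurement on $q$ copies can move the sum above by about $\sqrt q$ standard deviations, however large $N$ is.
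\item \textbf{Indistinguishability is not enough.} After averaging over $R$, the input may be close to a state that we can prepare from classical examples. But the event that $\A$ succeeds depends on $h$ and $R$ together, so the averaged state does not determine its probability.
\item \textbf{The classical conclusion is false.} By Theorem~\ref{thm:informal2}, a quantum learner can handle VC dimension of order $q^3$. A correct argument must have an exception for distributions on that many points.
\end{enumerate}

\subsubsection{Quantum boosting algorithm}

We show that when $D$ is spread out, a quantum learner can influence the \emph{size} of the fluctuation but has almost no influence on its \emph{sign}. Let the multiplicities of the points in $R$ be independent Poisson variables. Functions of these variables form a bosonic Fock space. Up to a small error, the amplitudes of the outcomes of $\A$ are functions with exactly $q$ particles. On this space the normalized fluctuation acts as a position operator $a+a^\dagger$, plus a correction of size about $q/\sqrt N$. In any state with a definite particle number, position has an even and bounded density. This replaces the independence used classically. It follows that $\A$ often achieves correlation $\Omega(1/q)$ when it is run on the uniform superposition of all orderings of $q$ \emph{classical} examples.

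When the distribution is not spread out, $q$ random examples cover an $\Omega(1/q^2)$ fraction of its mass. In boosting, memorizing this fraction makes as much progress as a hypothesis of correlation $1/q$. Each round of our algorithm therefore draws $q$ examples, runs $\A$ on their symmetrization, and stores them in a lookup table. One of the two actions makes progress, and we need not know which.

\paragraph{Related works.}
The closest boosting results are those in the table, and the closest idea is the classical argument of~\cite{GKS95}. Alon et al.~\cite{AGHM21} and Prairie and Tan~\cite{PT26} use fewer than $1/\gamma^2$ calls under assumptions on the hypothesis class and the concept class, respectively. We restrict neither class. Oliveira~\cite{Oli26} obtains an unconditional quantum advantage at very small bias for the class of all Boolean functions. Theorem~\ref{thm:informal2} shows that succeeding on this class under every distribution takes $\Theta(2^{n/3})$ quantum examples.

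Averaged copies of random subset states are studied in~\cite{GB23,JMW23}. The two resources used by our $O(V^{1/3})$ learner, classical samples and overlap with the uniform state, also appear in approximate counting~\cite{AKKT20}. The Fock representation of Poisson variables is due to Hudson and Parthasarathy~\cite{HP84}. Our potential is a smoothed soft margin in the spirit of~\cite{SS10}. We compute weights by a polynomial transformation of a running average, as van Apeldoorn and Gily\'en~\cite{AG19} do for zero-sum games.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes the model and lists the results we use. Section~\ref{sec:bias} extracts correlation $\Omega(1/q)$ from an arbitrary weak learner. Section~\ref{sec:boost} gives the boosting algorithm, and Section~\ref{sec:opt} proves Theorem~\ref{thm:informal2}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Learning definitions}

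For a target $c$ and a distribution $P$ on $\{0,1\}^n$, let $\ket P=\sum_x\sqrt{P(x)}\ket{x,c(x)}$. Accuracy $1/2+\gamma$ under $P$ is the same as $\cor_P(h)=2\gamma$.

\begin{definition}[Weak learner]
Let $0\le\gamma\le1/2$. A quantum algorithm $\A$ is a \emph{$\gamma$-weak learner} for $\Cc$ with $q\geq 1$ examples if the following holds for every $c\in\Cc$ and every distribution $P$. On input $\ket P^{\otimes q}$, it outputs the name of a function $h:\{0,1\}^n\to\{-1,1\}$ that satisfies $\cor_P(h)\ge2\gamma$ with probability at least $2/3$.
\end{definition}

We stop $\A$ after $Q$ steps, so names have at most $Q$ bits. An invalid name stands for a constant function. Thus $\A$ is a POVM $\{E_h\}$, defined on all states of $q$ registers.

For $k>0$ define
\[
r_k(P)=\sum_xP(x)\min\{1,kP(x)\}.
\]
If $k$ is an integer and $A$ is the set of points seen in $k$ independent draws from $P$, then
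\begin{equation}\label{eq:cover}
\E[P(A)]=\sum_xP(x)\big(1-(1-P(x))^k\big)\ge r_k(P)/2.
\end{equation}
Also $r_k(P)\ge(k/N)\,r_N(P)$ for $N\ge k$. For a set $A$ of $q$ points, $\ket{\Sym A}$ denotes the uniform superposition of the $q!$ orderings of the examples $(x,c(x))$, $x\in A$.

\paragraph{Cost model.}
Let $S$ be the empirical distribution of the $M$ training examples. As in~\cite{AM20}, these are stored in a QRAM so that a unitary preparing $\ket S$, and its inverse, cost $\Ot(n)$. We may also write classical data to the QRAM. As in~\cite{IW20,ACNW25}, evaluating a stored hypothesis counts as one step, even in superposition over hypotheses and inputs. The notation $\Ot$ hides factors polylogarithmic in $n,Q,1/\eps$ and $1/\delta$, where $\delta$ is the failure probability. It hides no dependence on $\gamma$. We do not optimize constants.

\subsection{Required claims}

\begin{fact}[Amplitude estimation and amplification~\cite{BHMT02,YLC14}]\label{fact:amp}
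Let $B\ket0=\sqrt a\ket\phi\ket0+\ket\perp$, where $B$ is unitary and the last register of $\ket\perp$ is orthogonal to $\ket0$. Then $\sqrt a$ can be estimated to within $\Delta$, with failure probability $\tau$, from $O(\lceil1/\Delta\rceil\log(1/\tau))$ uses of $B^{\pm1}$. If $a\ge a_0$, a unitary with $O(\log(1/\tau)/\sqrt{a_0})$ uses of $B^{\pm1}$ prepares $\ket\phi\ket0$ to error $\tau$, up to a global phase.
\end{fact}

\begin{fact}[Symmetrization~\cite{BKS18}]\label{fact:sym}
Given the $q$ distinct examples of a set $A$, a circuit of $\Ot(nq)$ gates prepares $\ket{\Sym A}$, with heralded failure probability at most $1/2$.
\end{fact}

This is the sorting-network construction of antisymmetric states in~\cite{BKS18}, with its phase gates omitted.

\begin{fact}[Esseen's inequality {\cite[Section XVI.3]{Fel71}}]\label{fact:esseen}
Let $F,G$ be distribution functions with characteristic functions $\widehat F,\widehat G$. If $G$ has density at most $m$, then for every $L>0$,
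\[
\sup_y|F(y)-G(y)|\le\frac1\pi\int_{-L}^L\frac{|\widehat F(\tau)-\widehat G(\tau)|}{|\tau|}\,d\tau+\frac{24m}{\pi L}.
\]
\end{fact}

\begin{fact}[Charlier and Hermite polynomials~\cite{Sze75,AS64}]\label{fact:poly}
\leavevmode
\begin{enumerate}
\item The space $L^2(\mathrm{Poisson}(\lambda))$ has an orthonormal basis of polynomials $e_0=1,e_1,\ldots$ in the variable $m$, with
\[
(m-\lambda)e_j=\sqrt{\lambda(j+1)}\,e_{j+1}+j\,e_j+\sqrt{\lambda j}\,e_{j-1}.
\]
\item Let $a\ket j=\sqrt j\ket{j-1}$. In the state $\ket j$, the observable $a+a^\dagger$ has the even density $\mathit{He}_j(y)^2e^{-y^2/2}/(j!\sqrt{2\pi})$. By Cram\'er's inequality \cite[22.14.17]{AS64}, this density is at most $1.09^2/\sqrt{2\pi}<1/2$.
\end{enumerate}
\end{fact}

\begin{fact}[Bernstein {\cite[Theorem 8.1]{Tre13}}]\label{fact:bern}
If $g$ is analytic and $|g|\le1$ on the strip $|\mathrm{Im}\,z|\le s$, then its Chebyshev coefficients on $[-1,1]$ satisfy $|g_k|\le2(1+s)^{-k}$.
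\end{fact}

\section{Extracting bias from a weak quantum learner}\label{sec:bias}

Fix $0<\theta\le1$ and put
\begin{equation}\label{eq:params}
N=\frac{16q^2}{\theta^8},\qquad \Gamma_0=\frac{\theta}{\sqrt N}=\frac{\theta^5}{4q}.
\end{equation}

\begin{theorem}\label{thm:bias}
Fix a target $c$. Suppose that for every distribution $P$, the output of $\A$ on $\ket P^{\otimes q}$ satisfies $\cor_P(h)\ge0$ with probability at least $p$. Let $D$ be a distribution with $r_N(D)\le\theta^2/(4q)$. Draw $q$ independent points from $D$ and, if they form a set $A$ of size $q$, run $\A$ on $\ket{\Sym A}$. With probability at least $2p-1-18\theta$, this produces a hypothesis with $\cor_D(h)\ge\Gamma_0$.
\end{theorem}

We first derive the theorem from two claims and then prove the claims.

\subsection{Running the learner on a random distribution}

In this section $x$ ranges over the support of $D$, and we abbreviate $\ket{x,c(x)}$ to $\ket x$. Let $m=(m_x)_x$ be independent Poisson variables with means $\lambda_x=ND(x)$. Their sum $|m|$ is Poisson with mean $N$. For $m\ne0$ let $P_m=m/|m|$. These distributions appear only in the analysis.

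Let $\mathcal F$ be the Hilbert space of complex square-integrable functions of $m$. By Fact~\ref{fact:poly}, it has the orthonormal basis $e_{\mathbf j}(m)=\prod_xe_{j_x}(m_x)$, where the factor for $x$ has parameter $\lambda_x$. A function has \emph{level $q$} if it lies in the span of the $e_{\mathbf j}$ with $\sum_xj_x=q$. For a set $A$ we write
\[
e_A(m)=\prod_{x\in A}\frac{m_x-\lambda_x}{\sqrt{\lambda_x}},
\]
which is a basis function of level $|A|$.

Call $x$ \emph{light} if $\lambda_x\le1$. Define two functions of $m$ with values in the input space of $\A$:
\begin{align*}
\Psi(m)&=\ket{P_m}^{\otimes q}\quad(\text{and }\Psi(0)=0),\\
\Psi'(m)&=N^{-q/2}\sum_{\substack{x_1,\ldots,x_q\\ \text{light, distinct}}}\ \prod_{i=1}^q(m_{x_i}-\lambda_{x_i})\,\ket{x_1,\ldots,x_q}.
\end{align*}
We regard them as vectors in the tensor product of $\mathcal F$ with that space. Grouping the orderings of each set gives
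\begin{equation}\label{eq:schmidt}
\Psi'=\sum_A\sqrt{\pi(A)}\;e_A\otimes\ket{\Sym A},\qquad \pi(A)=q!\prod_{x\in A}D(x),
\end{equation}
where $A$ ranges over the sets of $q$ light points. Here $\pi(A)$ is the probability that $q$ draws from $D$ form the set $A$. So $\Psi$ and $\Psi'$ both have norm at most $1$.

\begin{claim}\label{claim:close}
If $r_N(D)\le\theta^2/(4q)$, then $\|\Psi-\Psi'\|\le\theta$.
\end{claim}

\begin{claim}\label{claim:sign}
Let $v_x\in\{-1,1\}$ for every $x$, and let $Y=N^{-1/2}\sum_xv_x(m_x-\lambda_x)$. Every $f\in\mathcal F$ of level $q$ satisfies
\[
\E\big[|f|^2\,\mathbf 1[Y\ge-\theta]\big]\le\Big(\frac12+6\theta\Big)\E|f|^2.
\]
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Let $W_h$ be the projection on $\mathcal F$ that multiplies by the indicator of the event $\sum_xm_xh(x)c(x)\ge0$. Put $\Pi=\sum_hW_h\otimes E_h$, so that $0\preceq\Pi\preceq I$. Applying the guarantee of $\A$ to each $P_m$ gives
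\[
\langle\Psi,\Pi\Psi\rangle\ge p(1-e^{-N})\ge p-\theta.
\]
By Claim~\ref{claim:close}, $\langle\Psi',\Pi\Psi'\rangle\ge p-3\theta$.

Call $h$ \emph{good} if $\cor_D(h)\ge\Gamma_0$. Let $\omega_h=\langle\Psi',(I\otimes E_h)\Psi'\rangle$, and let $\omega$ be the sum of $\omega_h$ over the good $h$. By Eq.~\eqref{eq:schmidt},
\[
\omega_h=\sum_A\pi(A)\bra{\Sym A}E_h\ket{\Sym A}.
\]
Hence $\sum_h\omega_h\le1$, and the experiment in the theorem produces a good hypothesis with probability at least $\omega$.

Suppose that $h$ is not good, and take $v_x=h(x)c(x)$. On the event defining $W_h$ we have $Y\ge-\sqrt N\cor_D(h)\ge-\theta$. Every coordinate of $(I\otimes\sqrt{E_h})\Psi'$ is a linear combination of the functions $e_A$, so it has level $q$. Summing Claim~\ref{claim:sign} over these coordinates gives
\[
\langle\Psi',(W_h\otimes E_h)\Psi'\rangle\le(1/2+6\theta)\,\omega_h.
\]
For good $h$ we bound the left side by $\omega_h$. Therefore
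\[
p-3\theta\le\omega+(1/2+6\theta)(1-\omega)\le1/2+\omega/2+6\theta,
\]
that is, $\omega\ge2p-1-18\theta$.
\end{proof}

\subsection{Proof of claims}

\begin{proof}[Proof of Claim~\ref{claim:close}]
Let $\sum'$ denote a sum over $q$-tuples of distinct light points. With the integrand read as zero at $m=0$,
\[
\langle\Psi,\Psi'\rangle=N^{-q/2}\sum\nolimits'\E\Big[|m|^{-q/2}\prod_{i=1}^q\sqrt{m_{x_i}}\,(m_{x_i}-\lambda_{x_i})\Big].
\]
For an integer $k\ge0$ and $0\le\lambda\le1$ we have $\sqrt k(k-\lambda)\ge(1-\lambda)k\ge0$. The Poisson identity $\E[m_xF(m)]=\lambda_x\E[F(m+\mathbf 1_x)]$, applied to $q$ distinct points, and Jensen's inequality give
\[
\E\Big[|m|^{-q/2}\prod_im_{x_i}\Big]=\E\big[(|m|+q)^{-q/2}\big]\prod_i\lambda_{x_i}\ge(N+q)^{-q/2}\prod_i\lambda_{x_i}.
\]
Consequently
\[
\langle\Psi,\Psi'\rangle\ge(1+q/N)^{-q/2}\sum\nolimits'\prod_iD(x_i)(1-\lambda_{x_i}).
\]
The first factor is at least $1-q^2/(2N)$. Next, $\sum_{x\text{ light}}D(x)(1-\lambda_x)=1-r_N(D)$, so the sum over all light tuples, distinct or not, is at least $1-q\,r_N(D)$. Tuples with a repeated point contribute at most $\binom q2\sum_{x\text{ light}}D(x)^2\le q^2/(2N)$. Thus
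\[
\langle\Psi,\Psi'\rangle\ge1-q\,r_N(D)-\frac{q^2}N\ge1-\frac{\theta^2}4-\frac{\theta^8}{16}\ge1-\frac{\theta^2}2.
\]
Both vectors have norm at most $1$, so $\|\Psi-\Psi'\|^2\le\theta^2$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:sign}]
Assume $\|f\|=1$. Define the lowering operators $a_xe_{\mathbf j}=\sqrt{j_x}\,e_{\mathbf j-\mathbf 1_x}$ and the number operator $\Num=\sum_xa_x^\dagger a_x$, so that $\Num f=qf$. By Fact~\ref{fact:poly}, multiplication by $m_x-\lambda_x$ equals $\sqrt{\lambda_x}(a_x+a_x^\dagger)+a_x^\dagger a_x$. Multiplication by $Y$ is therefore
\begin{equation}\label{eq:split}
Y=X+\frac{\Lambda}{\sqrt N},\qquad X=a+a^\dagger,\quad a=\sum_xv_x\sqrt{D(x)}\,a_x,\quad\Lambda=\sum_xv_xa_x^\dagger a_x.
\end{equation}
The operators $\Lambda$ and $\Num$ are diagonal in the basis $e_{\mathbf j}$, and $\|\Lambda g\|\le\|\Num g\|$ for every $g$ in the domain of $\Num$. Eq.~\eqref{eq:split} holds on polynomials. It extends to the domain of $\Num$ because $X$ and $\Lambda$ are bounded relative to $\Num$ and $Y$ is closed. We compare the distributions of $X$ and $Y$ in the state $f$.

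\medskip\noindent\textbf{The distribution of $X$.}
Since $v_x^2=1$, the vector $(v_x\sqrt{D(x)})_x$ has norm $1$. Complete it to an orthonormal basis. The corresponding change of modes identifies $\mathcal F$ with $\ell^2(\mathbb N)\otimes\mathcal F'$. Here $a$ is the lowering operator of the first factor, and $\Num=a^\dagger a+\Num'$, where $\Num'$ is the number operator of the other modes. As $\Num f=qf$, we can write
\[
f=\sum_{j=0}^q\ket j\otimes f_j,\qquad \Num'f_j=(q-j)f_j.
\]
The $f_j$ belong to different eigenvalues of $\Num'$, so they are orthogonal. Hence the distribution of $X$ in the state $f$ is a mixture of its distributions in the states $\ket j$. By Fact~\ref{fact:poly}, it has an even density bounded by $1/2$. In particular,
\begin{equation}\label{eq:Xtail}
\Pr[X\ge-\theta]\le1/2+\theta/2.
\end{equation}

\noindent\textbf{Comparing $Y$ with $X$.}
For real $s$, the unitary $e^{isX}$ is a displacement: $e^{-isX}ae^{isX}=a+is$. It preserves the domain of $\Num$, and $e^{-isX}\Num e^{isX}=\Num+is(a^\dagger-a)+s^2$. Since $\|af\|$ and $\|a^\dagger f\|$ are at most $\sqrt{q+1}$,
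\[
\|\Lambda e^{isX}f\|\le\|\Num e^{isX}f\|\le q+2|s|\sqrt{q+1}+s^2\le(\sqrt{q+1}+|s|)^2.
\]
For $|s|\le1/\theta$ this is at most $6q/\theta^2$. By Eq.~\eqref{eq:split},
\[
\frac{d}{ds}\,e^{i(\tau-s)Y}e^{isX}f=-\frac i{\sqrt N}\,e^{i(\tau-s)Y}\Lambda e^{isX}f.
\]
Integrating from $0$ to $\tau$ gives, for $|\tau|\le1/\theta$,
\[
\big|\langle f,e^{i\tau Y}f\rangle-\langle f,e^{i\tau X}f\rangle\big|\le\frac{6q|\tau|}{\theta^2\sqrt N}=\frac32\theta^2|\tau|.
\]
The two inner products are the characteristic functions of $Y$ and $X$ in the state $f$. By Fact~\ref{fact:esseen} with $L=1/\theta$, the two distribution functions differ by at most $3\theta/\pi+12\theta/\pi<5\theta$. The distribution of $Y$ in the state $f$ is its distribution under the Poisson measure reweighted by $|f|^2$. Together with Eq.~\eqref{eq:Xtail}, this proves the claim.
\end{proof}

\section{Quantum boosting}\label{sec:boost}

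Let $\A$ be a $\gamma$-weak learner, let $K=\min\{q,1/\gamma\}$, and let $0<\eps,\delta<1/2$. From now on $\theta=1/216$, so Theorem~\ref{thm:bias} with $p=2/3$ has success probability at least $1/4$. Put $\Gamma=\Gamma_0$ if $K=q$, and $\Gamma=2\gamma$ if $K<q$. In both cases $\Gamma=\Theta(1/K)$ and $\Gamma\le1$. Set
\[
\eps_0=\frac\eps4,\qquad\eta=\frac\Gamma4,\qquad T=\Big\lceil\frac{128}{\Gamma^2}\Big(6+6\ln\frac1{\eps_0}+\ln\frac4\delta\Big)\Big\rceil=\Ot(K^2).
\]
We first bound the error on the training set and then the error under the unknown distribution.

\subsection{Reducing the training error}

\begin{theorem}\label{thm:train}
For every training set labelled by a concept in $\Cc$, Algorithm~\ref{alg:boost} outputs a hypothesis of training error less than $\eps_0$ with probability at least $1-\delta/2$. It calls $\A$ at most $T$ times and takes time $\Ot(QK^2+nqK^3/\sqrt\eps)$.
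\end{theorem}

\subsubsection{The algorithm}

The algorithm keeps a list $h_1,\ldots,h_j$ of hypotheses, a table $\Tab$ of points with their labels, and a real offset $\beta$. Let $\varphi(y)=\ln(1+e^{-y})$ and $w(y)=1/(1+e^y)$. The current values determine
\[
U(x)=\eta\,c(x)\sum_{i=1}^jh_i(x),\qquad Z=\sum_{x\notin\Tab}S(x)\,w(U(x)-\beta).
\]
When $Z>0$ they also determine the distribution $P$ with $P(x)=S(x)w(U(x)-\beta)/Z$ outside $\Tab$ and $P(x)=0$ on $\Tab$.

\begin{algorithm}[ht]
\caption{Quantum boosting with arbitrary bias}\label{alg:boost}
\textbf{Input:} The weak learner $\A$ and the training set.\\
\textbf{Initialize:} The list and the table are empty, and $\beta=\ln\eps_0$.
\begin{algorithmic}[1]
\For{$t=1$ to $T$}
\State Run a test that answers `low' only if $Z\le\eps_0/3$, and `high' only if $Z\ge\eps_0/6$.
\State If the answer is `low', increase $\beta$ by $1$ and go to the next round.
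\State If $K=q$, draw $q$ points from $P$, forming a set $A$. If $|A|=q$, run $\A$ on $\ket{\Sym A}$.
\State If $K<q$, let $A=\emptyset$ and run $\A$ on $\ket P^{\otimes q}$.
\State If $\A$ was run and returned $h$, estimate $\cor_P(h)$ to within $\Gamma/4$.
\State If this estimate is at least $3\Gamma/4$, append $h$ to the list.
\State Add the points of $A$, with their labels, to $\Tab$.
\EndFor
\end{algorithmic}
\textbf{Output:} $H(x)$ is the stored label if $x\in\Tab$, and $\sign\big(\sum_ih_i(x)\big)$ otherwise.
\end{algorithm}

\subsubsection{Proof of correctness}

Assume for now that all tests and estimates meet their specifications, and that all samples and states are exact. Section~\ref{sec:cost} implements such a process up to total variation distance $\delta/4$. We follow the potential
\[
\Phi=\sum_{x\notin\Tab}S(x)\,\varphi(U(x)-\beta)-\eps_0\beta.
\]

\begin{claim}\label{claim:progress}
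Round $t$ decreases $\Phi$ by at least $\eps_0G_t/6$, for a random variable $G_t\in[0,1]$ whose expectation, conditioned on the earlier rounds, is at least $\Gamma^2/64$.
\end{claim}

\begin{proof}
We use $\varphi=-\ln(1-w)\ge w$, the bound $w(y+u)\ge e^{-|u|}w(y)$, and
\begin{equation}\label{eq:step}
\varphi(y+u)-\varphi(y)=\ln\big(1+w(y)(e^{-u}-1)\big)\le w(y)(e^{-u}-1).
\end{equation}

\textbf{Case I: the test answers `low'.} By Eq.~\eqref{eq:step}, $\Phi$ changes by at most $(e-1)Z-\eps_0\le-\eps_0/6$. We take $G_t=1$.

\textbf{Case II: the test answers `high'.} Let $Z$ and $P$ have their values at the start of the round. An appended hypothesis has $\cor_P(h)\ge\Gamma/2$. By Eq.~\eqref{eq:step} and the bound $e^{-u}-1\le-u+u^2$ for $|u|\le1$, appending it changes $\Phi$ by at most $Z(-\eta\Gamma/2+\eta^2)=-Z\Gamma^2/16$. Storing a point $x\in A$ afterwards removes a term of size at least $e^{-\eta}ZP(x)\ge ZP(x)/2$. Since $Z\ge\eps_0/6$, we may take
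\[
G_t=\frac{\Gamma^2}{16}\,\mathbf 1[\text{a hypothesis is appended}]+\frac{P(A)}2.
\]

A hypothesis with $\cor_P(h)\ge\Gamma$ is always appended. If $K<q$, one is found with probability at least $2/3$. If $K=q$ and $r_N(P)\le\theta^2/(4q)$, one is found with probability at least $1/4$, by Theorem~\ref{thm:bias}. In both situations $\E G_t\ge\Gamma^2/64$. Finally, if $K=q$ and $r_N(P)>\theta^2/(4q)$, then Eq.~\eqref{eq:cover} gives
\[
\E G_t\ge\frac{r_q(P)}4\ge\frac{q\,r_N(P)}{4N}>\frac{\theta^2}{16N}=\frac{\Gamma^2}{16}.\qedhere
\]
\end{proof}

On $[0,1]$ we have $e^{-y}\le1-y/2$, so Claim~\ref{claim:progress} gives $\E\exp(-\sum_tG_t)\le\exp(-T\Gamma^2/128)$. By Markov's inequality, $\sum_tG_t>6+6\ln(1/\eps_0)$ with probability at least $1-\delta/4$. Initially $\Phi\le\eps_0(1+\ln(1/\eps_0))$, so on this event the final potential is negative.

A negative potential forces $\beta>0$. A misclassified training point lies outside $\Tab$ and has $U(x)\le0$, so $\varphi(U(x)-\beta)\ge\varphi(-\beta)\ge\beta$. Hence
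\[
\beta\Pr_{x\sim S}[H(x)\ne c(x)]\le\Phi+\eps_0\beta<\eps_0\beta,
\]
and the training error is less than $\eps_0$.

\subsubsection{Complexity of the algorithm}\label{sec:cost}

We first load the weights into amplitudes. Write $U(x)=\eta j\,y_x$, where $y_x\in[-1,1]$ is the average of the numbers $c(x)h_i(x)$. Then
\[
\sqrt{w(U(x)-\beta)}=g(y_x),\qquad g(y)=\big(1+e^{\eta jy-\beta}\big)^{-1/2}.
\]
For $j=0$ the function $g$ is constant and no evaluation is needed. On the strip $|\mathrm{Im}\,y|\le1/(1+\eta T)$ the exponential has positive real part, so $g$ is analytic and bounded by $1$ there, for every $\beta$. Since $\eta T=\Ot(K)$, Fact~\ref{fact:bern} lets us truncate the Chebyshev series $\sum_kg_k\mathsf T_k$ at a degree $\ell=\Ot(K)$, with any prescribed inverse-polynomial error.

On $[-1,1]$ the function $g$ is monotone with values in $[0,1]$. Integrating $g_k=\frac2\pi\int_0^\pi g(\cos s)\cos(ks)\,ds$ by parts gives $|g_k|\le2/(\pi k)$ for $k\ge1$. Thus $\alpha=\sum_{k\le\ell}|g_k|=\Ot(1)$. A discrete cosine transform computes the coefficients to the required precision in time $\Ot(K)$.

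We apply this polynomial by a linear combination of unitaries~\cite{CKS17}. Let $\ket u$ be the uniform state on $\{1,\ldots,j\}$. Let $R$ be the unitary that multiplies $\ket{x,c(x)}\ket i$ by $c(x)h_i(x)$ and then applies $2\ket u\bra u-I$ to the last register. For each $x$ this is a Grover rotation, and $\bra uR^k\ket u=\mathsf T_k(y_x)$. Prepare
\[
\ket S\otimes\ket u\otimes\sum_{k\le\ell}\sqrt{|g_k|/\alpha}\,\ket k,
\]
apply $\sign(g_k)R^k$ controlled on $k$, and undo the preparation of the last two registers. Also flip a flag if $x\in\Tab$; the table is kept as a trie, so this costs $\Ot(n)$. Call this circuit $B$. The part of $B\ket0$ in which all auxiliary registers are zero is, up to the truncation error,
\[
\frac1\alpha\sum_{x\notin\Tab}\sqrt{S(x)}\,g(y_x)\ket{x,c(x)}=\frac{\sqrt Z}\alpha\ket P.
\]
One use of $B$ takes time $\Ot(n+K)$.

By Fact~\ref{fact:amp}, the test in step 2 takes $\Ot(1/\sqrt\eps)$ uses of $B^{\pm1}$. After the answer `high', a unitary with $\Ot(1/\sqrt\eps)$ uses prepares $\ket P$, and measuring this state gives an example from $P$. Steps 4 and 5 use this unitary $q$ times. Step 6 uses it and its inverse $\Ot(K)$ times, to estimate $\Pr_P[h(x)=c(x)]$. Symmetrization (Fact~\ref{fact:sym}) and the table update cost $\Ot(nq)$.

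As $K\le q$, a round takes time $\Ot(Q+nqK/\sqrt\eps)$. Every subroutine depends only polylogarithmically on its error and failure probability, so we can make these sum to at most $\delta/4$. Multiplying by $T$ completes the proof of Theorem~\ref{thm:train}.

\subsection{Reducing generalization error}

\begin{theorem}[Complexity of quantum boosting]\label{thm:main}
Let $0\le\gamma\le1/2$ and $0<\eps,\delta<1/2$. Let $\A$ be a $\gamma$-weak quantum learner for $\Cc$ with $q$ examples and time $Q$, and let $K=\min\{q,1/\gamma\}$. There is a sample size $M$, with $M=\Ot(q^3/\eps)$ if $K=q$ and $M=\Ot(QK^2/\eps)$ otherwise, such that the following holds for every $c\in\Cc$ and every distribution $D$. Given $M$ independent examples from $D$, Algorithm~\ref{alg:boost} outputs with probability at least $1-\delta$ a hypothesis satisfying
\[
\Pr_{x\sim D}[H(x)\ne c(x)]\le\eps.
\]
It makes $\Ot(K^2)$ calls to $\A$ and takes time $\Ot(QK^2+nqK^3/\sqrt\eps)$.

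Without QRAM, and with only classical evaluations of hypotheses, the same error and confidence can be achieved in time $\Ot(Qq^2+nq^5/\eps)$.
\end{theorem}

\begin{proof}
We use sample compression~\cite{LW86}. Suppose $K=q$. The distribution of the output of $\A$ in a round depends only on the $q$ examples drawn in that round. We may therefore represent the output as a function of those examples and of a uniform seed in $[0,1]$ that is independent of the training set. Fix all $T$ seeds. Then $H$ is determined by at most $qT$ training examples, together with one of three outcomes for each round: `low', `high' with a hypothesis appended, or `high' without one. Naming examples by their positions gives at most $J=(M+1)^{qT}3^T$ descriptions.

If $K<q$, the table is empty and $H$ is determined by at most $T$ names. There are then at most $J=2^{(Q+1)T}$ descriptions, and they refer to no examples.

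Take $M\ge2qT$. Fix a description and condition on the examples to which it refers. At least $M/2$ other examples remain, and they are independent of the described hypothesis. If that hypothesis has error greater than $\eps=4\eps_0$, its expected number of mistakes on them is at least $2\eps_0M$. By the Chernoff bound, it makes fewer than $\eps_0M$ mistakes with probability at most $e^{-\eps_0M/4}$. For $M$ of the stated order, $Je^{-\eps_0M/4}\le\delta/2$. A union bound and Theorem~\ref{thm:train} prove the first part.

For the last part, regard $\A$ as a $0$-weak learner, so that $K=q$. Store $U(x)$ explicitly for all $M=\Ot(q^3/\eps)$ training points. Computing $Z$, sampling from $P$, computing $\cor_P(h)$ and updating then take classical time $\Ot(nM)$ per round. The only quantum steps are symmetrization and the call to $\A$.
\end{proof}

If $\A$ succeeds only with probability $1/2+\kappa$, use the case $K=q$ with $\theta=\kappa/18$. Theorem~\ref{thm:bias} then has success probability at least $\kappa$, and Claim~\ref{claim:progress} holds with $\kappa\Gamma^2/16$ in place of $\Gamma^2/64$. All bounds for that case grow by a factor $\poly(1/\kappa)$.

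\section{Optimality}\label{sec:opt}

\subsection{The number of examples}

\begin{theorem}\label{thm:vc}
If $\Cc$ has a $0$-weak quantum learner with $q$ examples, then $\VC(\Cc)=O(q^3)$. Conversely, the class of all functions on a domain of $V$ points has an $\Omega(V^{-1/3})$-weak quantum learner with $O(V^{1/3})$ examples.
\end{theorem}

Learning the latter class to a small error $\eps$ takes $\Omega(V/\eps)$ examples, classical or quantum~\cite{AW18}. So the sample size $\Ot(q^3/\eps)$ in Theorem~\ref{thm:main} is optimal up to logarithms, even among learners that do not use boosting. The proof needs a bound on what memorization achieves.

\begin{claim}\label{claim:mem}
Let $A$ be the set of points seen in $k$ draws from $P$. Let $h=c$ on $A$, and let $h(x)=s_xc(x)$ elsewhere. Suppose the signs $s_x$ are independent of each other and of $A$, with means $\mu_x\ge0$. Put $\mu=\sum_xP(x)\mu_x$. If $r_k(P)\ge300/k$ or $\mu\ge70/k$, then $\cor_P(h)\ge2/k$ with probability at least $3/4$.
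\end{claim}

\begin{proof}
Write $r=r_k(P)$ and $\cor_P(h)=1-\sum_xP(x)\zeta_x$, where $\zeta_x=\mathbf 1[x\notin A](1-s_x)$. By Eq.~\eqref{eq:cover}, the mean of $\cor_P(h)$ is at least $\max\{r/2,\mu\}\ge r/4+\mu/2$. Distinct $\zeta_x,\zeta_{x'}$ have nonpositive covariance, because $1-P(x)-P(x')\le(1-P(x))(1-P(x'))$. So the variance is at most $4\sum_xP(x)^2(1-P(x))^k\le4r/k$. By Chebyshev's inequality, with probability at least $3/4$,
\[
\cor_P(h)\ge\frac r4+\frac\mu2-4\sqrt{\frac rk}\ge\frac r8+\frac\mu2-\frac{32}k\ge\frac2k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
\textbf{Lower bound.} Let $D$ be uniform on a shattered set of size $V\ge Cq^3$, for a large constant $C$. Then $r_N(D)\le N/V\le\theta^2/(4q)$. By Theorem~\ref{thm:bias}, $q$ classical examples yield correlation $\Gamma_0$ with probability at least $1/4$, for every labelling of the set. Now choose the labelling uniformly. The output is independent of the unseen labels, and the seen points contribute at most $q/V\le\Gamma_0/2$ to its correlation. By Chebyshev's inequality, the correlation reaches $\Gamma_0$ with probability at most $4/(V\Gamma_0^2)$. This is below $1/4$ for large $C$, a contradiction.

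\medskip\noindent\textbf{The learner.} Let $k=\lceil600V^{1/3}\rceil$ and $\ket u=(2V)^{-1/2}\sum_{x}\sum_{y=\pm1}\ket{x,y}$. The learner uses at most $4k$ copies of $\ket P$.
\begin{enumerate}
\item Measure $k$ copies in the standard basis and memorize the labels seen.
\item Measure $k$ further copies with the projector $\ket u\bra u$. If it accepts fewer than $10^4$ times, give the other points independent uniform labels and stop.
\item Otherwise draw $\ell\sim\mathrm{Poisson}(k)$, and give up if $\ell>2k$. Measure $\ell$ copies with the heterodyne POVM
\[
\pi^{-2V}e^{-\|z\|^2}\,\frac{(\ket z\bra z)^{\otimes\ell}}{\ell!}\,dz,\qquad z\in\mathbb C^{2V},
\]
which integrates to the identity on the symmetric subspace. On the points not memorized, let
$h(x)=\sign\mathrm{Re}\big[\overline{\langle u|z\rangle}\,(z_{x,1}-z_{x,-1})\big]$.
\end{enumerate}

Let $b=k\langle u|P\rangle^2=k\big(\sum_x\sqrt{P(x)}\big)^2/(2V)$ be the expected count in step 2. By the inequalities of Markov and Chebyshev, the following holds except with probability $1/100$: the learner stops in step 2 only if $b<2\cdot10^4$, and it continues only if $b\ge100$.

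\medskip\noindent\textbf{Case I: it stops and $b<2\cdot10^4$.} We show that $r_k(P)\ge300/k$, so that Claim~\ref{claim:mem} applies. Suppose not. Then the points with $P(x)\le1/k$ have total mass at least $1/2$, and the sum of $P(x)^2$ over them is less than $300/k^2$. On these points, H\"older's inequality $(\sum P)^3\le(\sum\sqrt P)^2\sum P^2$ gives $(\sum\sqrt P)^2\ge k^2/2400$. Hence $b\ge k^3/(4800V)>2\cdot10^4$, a contradiction.

\medskip\noindent\textbf{Case II: it continues and $b\ge100$.} Ignore the cutoff on $\ell$, which matters with probability at most $1/k$. The density of $z$ is then
\[
\pi^{-2V}e^{-\|z\|^2-k}\sum_{\ell\ge0}\frac{k^\ell|\langle z|P\rangle|^{2\ell}}{(\ell!)^2}
=\E_\phi\Big[\pi^{-2V}\exp\big(-\big\|z-e^{i\phi}\sqrt k\ket P\big\|^2\big)\Big],
\]
where $\phi$ is a uniform angle. So $z$ is $e^{i\phi}\sqrt k\ket P$ plus standard complex Gaussian noise. In particular,
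\[
\langle u|z\rangle=e^{i\phi}\sqrt b+\xi,\qquad c(x)(z_{x,1}-z_{x,-1})=e^{i\phi}\sqrt{kP(x)}+\sqrt2\,\xi_x,
\]
where $\xi$ and the $\xi_x$ are independent standard complex Gaussians.

Except with probability $e^{-25}$ we have $|\xi|\le5$, and then the argument of $\langle u|z\rangle$ is within $\pi/6$ of $\phi$. Condition on such $\phi$ and $\xi$. Let $s_x$ be $c(x)$ times the label computed in step 3. The $s_x$ are signs of independent real Gaussians with variance $1$ and means at least $\frac{\sqrt3}2\sqrt{kP(x)}$. Hence $\mu_x\ge\frac12\min\{1,\sqrt{kP(x)}\}$. At least half the mass of $P$ lies on points with $P(x)\ge1/(2V)$, so
\[
\mu\ge\tfrac14\min\big\{1,\sqrt{k/(2V)}\big\}\ge70/k,
\]
and Claim~\ref{claim:mem} applies again.

Altogether, the learner has bias $1/k$ with probability at least $3/4-1/100-1/k-e^{-25}>2/3$.
\end{proof}

\subsection{The number of calls}

A \emph{black-box boosting algorithm} receives labelled examples and may call a box that takes $q$ quantum registers and returns an oracle for a hypothesis. It must succeed for every target $c$ and every box that is a $\gamma$-weak learner for $\{c\}$. It may be quantum, and its time is unrestricted. The next proof adapts Freund's argument~\cite{Fre95} to boxes that see only $q$ examples.

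\begin{theorem}
A black-box boosting algorithm that uses at most $2^n/100$ examples and reaches error $1/10$ with probability $2/3$ makes $\Omega(K^2)$ calls, where $K=\min\{q,1/\gamma\}$.
\end{theorem}

\begin{proof}
We may assume $k=\lfloor K\rfloor\ge70$. Put $\mu=70/k$. The box measures $k$ of its registers and copies the observed labels into its hypothesis. At every other point it uses $s_xc(x)$, with fresh independent signs $s_x$ of mean $\mu$. By Claim~\ref{claim:mem}, it is a weak learner for $\{c\}$ with bias $1/k\ge\gamma$.

Let $D$ be uniform on $\{0,1\}^n$ and let $c$ be uniformly random. Any $t$ calls can be simulated from $t$ independent noisy truth tables $(s_xc(x))_x$, so give these tables to the algorithm. For $x$ outside the training set, its only information about $c(x)$ consists of $t$ independent signs of mean $\mu c(x)$. The two possible distributions of these signs have total variation distance at most $\sqrt{1-(1-\mu^2)^t}\le\mu\sqrt t$. The expected accuracy is therefore at most $1/100+1/2+\mu\sqrt t/2$. It must be at least $\frac23\cdot\frac9{10}=\frac35$, so $t=\Omega(\mu^{-2})=\Omega(K^2)$.
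\end{proof}

\paragraph{Open questions.}
(i) At constant error and $\gamma=0$, our algorithm uses $\Ot(q^3)$ examples but $\Ot(q^4)$ hypothesis evaluations. Can the second number be brought down to the first? (ii) Does Theorem~\ref{thm:bias} have an analogue for weak learners that may apply a unitary preparing $\ket P$ and its inverse? Our proof covers only copies of the state. (iii) What is the optimal dependence on $\kappa$ when the weak learner succeeds with probability $1/2+\kappa$?

\end{document}
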